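# Second-order contingent derivatives of Lipschitz weak perturbation maps and Kakeya sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether second-order derivatives of a weak perturbation map, computed in different directions, come from one quadratic form. Let $F:X\to2^Y$ be a locally cone-Lipschitz map between Euclidean spaces, and let $d=\dim X+\dim Y-1\ge2$. Consider the points of the weak efficient frontier at which the second-order adjacent derivative is nonempty for a set of directions of Hausdorff dimension greater than $d-2$. At $\mathcal H^d$-almost every such point, one quadratic form gives all values of the adjacent derivative, and gives values of the contingent derivative in every tangent direction. For the second assertion the threshold $d-2$ is sharp. The proof uses the recent solution of the Kakeya conjecture. Conversely, the result for all $d$ implies the upper Minkowski form of that conjecture. We apply the method to equilibrium problems with Lipschitz single-valued solution maps.

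**Mathematics Subject Classification.** 49J53, 90C31, 26B05, 28A78.

**Keywords.** Sensitivity analysis, weak perturbation map, second-order contingent derivative, Besicovitch set, Hausdorff dimension.

## 1. Introduction

For a smooth optimization problem, the second-order response of the optimal value to all perturbations is stored in one Hessian. For a nonsmooth problem, this response is computed one direction at a time, under conditions that may hold in one direction and fail in nearby ones. Do the separate answers still fit together? Can many directions determine the answer in all the others?

The use of contingent derivatives for perturbation maps goes back to Tanino [20]. In [2], Anh studied the weak perturbation map $W(x)=\mathrm{WMin}_C F(x)$ and obtained
$$D^2W(x_0,y_0,u_1,v_1)(u)=\mathrm{WMin}_C\,D^2F(x_0,y_0,u_1,v_1)(u).\tag{1.1}$$
The main assumptions there are proto-differentiability and a directional metric subregularity of order 2. Both concern only a parabolic cusp around the direction $(u_1,v_1)$, so (1.1) gives no relation between two directions. The recent formulas of Bao and Cao [4] for efficient solution maps are likewise stated for a fixed direction.

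At the first order, the relation is known. In [15], Preiss and Zajíček showed that, outside a small set of points, the directional derivative of a Lipschitz map is linear on the set of all directions in which it exists; see also [24]. That derivative is Lipschitz in the direction, whereas second-order derivatives have no such a priori continuity. The classical second-order results assume some convexity [16, Chapter 13], or an estimate on a neighborhood of the point or on a set of density one [10, 13, 17]. For statements about almost every direction, see [5]. Nikodym's set [14] shows that, in general, an exceptional direction may occur at almost every point.

We prove that no exceptional direction occurs in our problem. Let $F$ be locally $C$-Lipschitz between Euclidean spaces, let $d=\dim X+\dim Y-1\ge2$, and fix $k_0\in\operatorname{int}C$. Suppose that the second-order adjacent derivative of $W$ at $(x_0,y_0)$ has nonempty graph for a set of unit directions of dimension greater than $d-2$. This set may have measure zero and may vary arbitrarily with the point. Then, unless $(x_0,y_0)$ lies in an $\mathcal H^d$-null set, there is a quadratic form $q$ such that
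$$D^{2(\flat)}W(x_0,y_0,u_1,v_1)(u)\subseteq DW(x_0,y_0)(u)+q(u_1,v_1)k_0\subseteq D^2W(x_0,y_0,u_1,v_1)(u)\tag{1.2}$$
for **every** tangent direction $(u_1,v_1)$ and every $u$. The passage to every direction uses the solution of the Kakeya conjecture, which for $d\ge3$ we cite from preprints (Theorem 2.3). Without it, we obtain (1.2) outside a set of directions of dimension at most $d-2$. We also show that an input of Kakeya type cannot be avoided.

Section 2 collects definitions and cited results. Section 3 proves the main theorem for subsets of Lipschitz graphs. Section 4 treats weak perturbation maps and the converse implication, and Section 5 treats equilibrium problems.

## 2. Preliminaries

The spaces $X,Y,P$ are Euclidean. We write $|\cdot|$ for the norm and for Lebesgue measure, $\mathbb B$ for the closed unit ball, and $\mathbb S$ for the unit sphere of $\mathbb R^d$. Hausdorff dimension, measure and content are denoted by $\dim$, $\mathcal H^s$ and $\mathcal H^s_\infty$. The notation $a\lesssim b$ means $a\le Mb$, with $M$ independent of the scales under consideration. Throughout, $d\ge2$.

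**Definition 2.1** (see [3]). For $z\in\Sigma$, let $T_\Sigma(z)$ be the contingent cone. The second-order contingent and adjacent sets are
$$T^2_\Sigma(z,u)=\{w\mid \liminf_{t\to0^+}t^{-2}\operatorname{dist}(z+tu+t^2w,\Sigma)=0\},$$
$$T^{2(\flat)}_\Sigma(z,u)=\{w\mid \lim_{t\to0^+}t^{-2}\operatorname{dist}(z+tu+t^2w,\Sigma)=0\}.$$
For $\Sigma=\operatorname{gr}F$, these three sets are the graphs of $DF$, $D^2F$ and $D^{2(\flat)}F$.

Replacing $u$ by $\lambda u$, $\lambda>0$, multiplies both second-order sets by $\lambda^2$. We call a unit vector $u$ a *regular direction* if $T^{2(\flat)}_\Sigma(z,u)\ne\emptyset$. The set of regular directions is $R_\Sigma(z)\subseteq T_\Sigma(z)$.

**Definition 2.2.** A set $\Sigma\subseteq\mathbb R^{d+k}$ is a *Lipschitz $d$-graph* if, near each of its points and in suitable linear coordinates, it is contained in the graph of a Lipschitz map $\mathbb R^d\to\mathbb R^k$. On such a set, "almost every" refers to $\mathcal H^d$.

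A *Besicovitch set* is a compact set containing a unit segment in each direction. Let $\kappa_d$ be the infimum of the Hausdorff dimensions of Besicovitch sets in $\mathbb R^d$.

**Theorem 2.3** (solution of the Kakeya conjecture). *$\kappa_d=d$.*

This is due to Davies [6] for $d=2$, and to Wang and Zahl [22] for $d=3$. For general $d$, it follows from OpenAI's 2026 proof of the local smoothing conjecture, presented in [23]; see [18, (4.5)] for the implication. We use it only in the last sentence of Theorem 3.4 and in the consequences of that sentence.

We also need the following facts.

**(F1)** ([9, Theorem 2.6]) A subset of $\mathbb R^d$ that contains a segment in each direction of a set of positive measure has dimension at least $\kappa_d$.

**(F2)** (slicing; [11], [12, Chapter 8 and Theorem 10.10]) Let $\Theta\subseteq\mathbb R^n$ be compact with $\dim\Theta>n-1$. For almost every unit vector $v$, the points $b\in v^\perp$ for which $\Theta\cap(b+\mathbb Rv)$ is infinite form a set of positive $\mathcal H^{n-1}$-measure.

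**(F3)** ([12, Chapters 8 and 12]) A compact set $N\subseteq\mathbb R^d$ with $\mathcal H^s_\infty(N)\ge\varepsilon$ carries a probability measure $\nu$ with $\nu(B(y,r))\lesssim r^s/\varepsilon$. For $0<\gamma<s\le d$, its energy
$$I_\gamma(\nu)=\iint|y-y'|^{-\gamma}\,d\nu\,d\nu=c_{\gamma,d}\int|\hat\nu(\xi)|^2|\xi|^{\gamma-d}\,d\xi$$
is then bounded in terms of $d,s,\gamma,\varepsilon$.

**(F4)** (Whitney; [19, Chapter VI], [8, 3.1.15]) Let $\ell_x$ be affine maps indexed by the points of a bounded set, with $|\ell_x(x)-\ell_{x'}(x)|\lesssim|x-x'|^2$ and $\|D\ell_x-D\ell_{x'}\|\lesssim|x-x'|$. Then $x\mapsto\ell_x(x)$ has a $C^{1,1}$ extension. A $C^{1,1}$ map agrees with a $C^2$ map outside a set of arbitrarily small measure.

## 3. Second-order tangent sets of Lipschitz graphs

Let $\varphi:\mathbb R^d\to\mathbb R^k$ be Lipschitz, and let $\mathcal D$ be its set of differentiability points. For $x\in\mathcal D$ and $M\in\mathbb N$, put $\ell_x(y)=\varphi(x)+D\varphi(x)(y-x)$ and
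$$G_M(x)=\{e\in\mathbb S\mid |\varphi(x+te)-\ell_x(x+te)|\le Mt^2\ \text{ for }0\le t\le1/M\}.$$
The first lemma produces a candidate for the quadratic form. It rests on the fact that rays issuing from two nearby points in these directions usually cross.

**Lemma 3.1.** *There are countably many compactly supported $C^2$ maps $g_j$ such that the sets $\{\varphi=g_j\}$ cover almost all of*
$$E^*=\{x\in\mathcal D\mid \dim G_M(x)>d-2\text{ for some }M\}.$$

*Proof.* *Step 1: half-circles.* Let $m$ be the $O(d)$-invariant probability on orthonormal pairs $(v,w)$, and put $e_\alpha=v\cos\alpha+w\sin\alpha$. Enumerate the tuples $(M,I_1,I_2,I_3)$, where $I_1<I_2<I_3$ are disjoint compact subintervals of $(0,\pi)$ with rational endpoints. For the $i$th tuple, let $\Omega^i_x$ consist of the pairs $(v,w)$ such that each $I_l$ contains an $\alpha$ with $e_\alpha\in G_M(x)$. Put $\Omega^i_x=\emptyset$ for $x\notin\mathcal D$.

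The set $\{(x,v,w)\mid(v,w)\in\Omega^i_x\}$ is a projection of a Borel set, hence measurable. By Lebesgue's differentiation theorem for $L^1(m)$-valued maps, almost every $x_0$ satisfies
$$r^{-d}\int_{B(x_0,r)}m(\Omega^i_{x_0}\setminus\Omega^i_x)\,dx\to0\quad\text{as }r\to0,\text{ for all }i.\tag{3.1}$$
Fix such an $x_0\in E^*$, and an $M$ with $\dim G_M(x_0)>d-2$.

We claim that, for almost every $v$, the section of $\bigcup_i\Omega^i_{x_0}$ at $v$ has positive measure in $\mathbb S\cap v^\perp$. Let $H$ be any hyperplane through $0$. It has a unit normal $\xi$ such that $G_M(x_0)$ has a compact subset of dimension greater than $d-2$ in $\{e\cdot\xi>0\}$. Project this subset centrally onto $\xi+H$. For $v\in\mathbb S\cap H$ and $b\in H\cap v^\perp$, the line $\xi+b+\mathbb Rv$ corresponds to the half-circle $\{e_\alpha\mid0<\alpha<\pi\}$ with $w=(\xi+b)/|\xi+b|$. Thus (F2) gives the claim for almost every $v\in\mathbb S\cap H$. Integration over $H$ proves it in general.

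*Step 2: crossing rays.* Let $x'=x+\rho v$ and $(v,w)\in\Omega^i_x\cap\Omega^i_{x'}$. Choose angles $\alpha_1\in I_1$ and $\alpha_2\in I_2$ for $x$, and an angle $\beta\in I_3$ for $x'$. For $l=1,2$,
$$x+t_le_{\alpha_l}=x'+t_l'e_\beta,\qquad t_l=\frac{\rho\sin\beta}{\sin(\beta-\alpha_l)},\quad t_l'=\frac{\rho\sin\alpha_l}{\sin(\beta-\alpha_l)}.$$
Here $t_l,t_l'\lesssim\rho\lesssim t_2'-t_1'$, with constants depending only on $i$. For small $\rho$, both $\ell_x$ and $\ell_{x'}$ are within $O(\rho^2)$ of $\varphi$ at the two crossing points. Extrapolating the affine map $\ell_x-\ell_{x'}$ along the ray from $x'$ gives
$$|\ell_x(x')-\varphi(x')|\le M_i\rho^2\tag{3.2}$$
for $\rho<\rho_i$, where $M_i$ and $\rho_i>0$ depend only on $i$.

*Step 3: most pairs have crossing rays.* Put $\theta=2^{-d-2}$. By Step 1, there are $N$ and $\eta>0$ such that the section of $\bigcup_{i\le N}\Omega^i_{x_0}$ at $v$ has normalized measure at least $\eta$, except for a set of $v$ of normalized measure less than $\theta/2$.

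Choose $x,x'$ independently and uniformly in $B(x_0,r)$. Put $v=(x'-x)/|x'-x|$, and choose $w$ uniformly in $\mathbb S\cap v^\perp$. The law of $(v,w)$ is $m$. Its conditional law given $x$, or given $x'$, is at most $2^dm$.

Call $(x,x')$ bad if $|\ell_x(x')-\varphi(x')|>4r^2\max_{i\le N}M_i$. For small $r$, (3.2) shows that a bad pair never has $(v,w)\in\Omega^i_x\cap\Omega^i_{x'}$ with $i\le N$. Hence
$$\mathbb P(\text{bad})\le\frac\theta2+\frac1\eta\sum_{i\le N}\mathbb P\big((v,w)\in\Omega^i_{x_0}\setminus(\Omega^i_x\cap\Omega^i_{x'})\big).$$
By (3.1), this is less than $\theta$ for small $r$.

Say that an affine map $\Pi$ *fits on $B(x,r)$ with constant $M$* if $|\varphi-\Pi|\le Mr^2$ on that ball outside a set of measure at most $\theta|B(x,r)|$. By Fubini's theorem, for each small $r$ some $\Pi_r$ fits on $B(x_0,r)$, with a constant independent of $r$.

*Step 4: Whitney's conditions.* This step follows a standard pattern, cf. [10]. Suppose that an affine map $\Pi$ satisfies $|\Pi|\le b$ on half of a ball of radius $r$, in measure. Then $|\Pi|+r\|D\Pi\|\lesssim b$ on the ball, because the sublevel sets of the absolute values of its nonconstant components are slabs. Consequently, if $\Pi$ fits on $B(x,r)$ and $\Pi'$ fits on $B(x',2r)\supseteq B(x,r)$, both with constant $M$, then
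$$|\Pi-\Pi'|+r\|D\Pi-D\Pi'\|\lesssim Mr^2\quad\text{on }B(x,r).\tag{3.3}$$

By (3.3), the maps $\Pi_{2^{-j}r}$ converge to an affine map that fits on all the balls $B(x_0,2^{-j}r)$, with a constant independent of $j$ and $r$. By differentiability, this limit is $\ell_{x_0}$. So almost all of $E^*$ is covered by the sets
$$E_M=\{x\in\mathcal D\mid \ell_x\text{ fits on }B(x,r)\text{ with constant }M\text{ for all }r<1/M\}.$$
On a subset of $E_M$ of diameter less than $1/(2M)$, apply (3.3) with $r=|x-x'|$. This gives the hypotheses of (F4), and the lemma follows after multiplication by cutoff functions. □

The next lemma says that a set avoided by many segments is thin. Its proof uses the half-derivative gained by averaging along lines, as in Falconer's estimate for exceptional projections [7].

**Lemma 3.2.** *Let $0<s\le d$, let $E\subseteq\mathbb R^d$ be arbitrary, and let $I\subseteq(0,\infty)$ be an open interval. For each $x\in E$, let $\Theta_x\subseteq\mathbb S$ be compact with $\dim\Theta_x>2(d-1)-s$. Put*
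$$\Gamma_r=\operatorname{cl}\{x+rte\mid x\in E,\ e\in\Theta_x,\ t\in I\}.$$
*Then almost every $x_0\in E$ has the following property. If $N_r$ are compact subsets of a fixed ball and $(x_0+rN_r)\cap\Gamma_r=\emptyset$ for small $r$, then $\mathcal H^s_\infty(N_r)\to0$ as $r\to0$.*

*Proof.* Splitting $E$ into countably many parts, we may fix $\gamma<s$ with $\dim\Theta_x>2(d-1)-\gamma$ on $E$. Then $\beta=(\gamma-d+1)/2$ lies in $(0,1/2)$. Choose a probability density $\lambda\in C_c^\infty(I)$ and $\eta\in(0,1)$ with $[1,1+\eta]\operatorname{supp}\lambda\subseteq I$.

The set $[1,1+\eta]\Theta_x$ has dimension at least $\dim\Theta_x+1>d-2\beta$. By (F3), it carries a probability measure $\mu_x$ in the Sobolev space $H^{-\beta}(\mathbb R^d)$. This space is separable. So, for each $j$, the set $E$ splits into countably many parts on which $\|\mu_x-\mu_{x'}\|_{H^{-\beta}}\le1/j$. By the density theorem for outer measure, almost every $x_0\in E$ is a point of outer density one of each set
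$$E_j=\{x\in E\mid\|\mu_x-\mu_{x_0}\|_{H^{-\beta}}\le1/j\}.$$
Fix such an $x_0$.

Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ on $2\mathbb B$. For $\psi\in C_c^\infty(\mathbb R^d)$, put
$$\mathcal X\psi(y,e)=\chi(e)\int\psi(y+te)\lambda(t)\,dt.$$
Its Fourier transform in $y$ is $\hat\psi(\xi)m_\xi(e)$, where $m_\xi(e)=\chi(e)\hat\lambda(-\xi\cdot e)$. Since $\hat\lambda$ is a Schwartz function, $\|m_\xi\|_{L^2}^2\lesssim(1+|\xi|)^{-1}$ and $\|m_\xi\|_{H^1}^2\lesssim1+|\xi|$. Interpolation gives $\|m_\xi\|^2_{H^\beta}\lesssim(1+|\xi|)^{2\beta-1}\le|\xi|^{\gamma-d}$. By Plancherel's theorem,
$$\int\|\mathcal X\psi(y,\cdot)\|_{H^\beta}^2\,dy\lesssim I_\gamma(\psi).\tag{3.4}$$

Suppose that $\mathcal H^s_\infty(N_r)$ is bounded away from zero along a sequence $r\to0$. Mollifying the measures from (F3), we get smooth probability densities $\psi_r$, supported in a fixed ball, such that $I_\gamma(\psi_r)\lesssim1$ and $x_0+r\operatorname{supp}\psi_r$ misses $\Gamma_r$. Put
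$$p_r(y)=\int\mathcal X\psi_r(y,e)\,d\mu_{x_0}(e),\qquad n_r(y)=\|\mathcal X\psi_r(y,\cdot)\|_{H^\beta}.$$
These continuous functions are supported in a fixed ball. They satisfy $\int p_r=1$, $p_r\lesssim n_r$ and, by (3.4), $\int n_r^2\lesssim1$.

If $x=x_0+ry\in E_j$, then $\mathcal X\psi_r(y,\cdot)$ vanishes on $\operatorname{supp}\mu_x$, so $p_r(y)\le n_r(y)/j$. The open set $V_r=\{p_r>n_r/j\}$ therefore misses $(E_j-x_0)/r$, and $|V_r|\to0$. By the Cauchy–Schwarz inequality,
$$1=\int p_r\lesssim j^{-1}+|V_r|^{1/2},$$
with a constant independent of $j$ and $r$. Letting $r\to0$ and then $j\to\infty$ gives a contradiction. □

Put $n=d-1$. For $L\subseteq\mathbb R^n\times\mathbb R^n$, let $\pi L$ be its projection to the first factor, and let
$$N(L)=\{(\zeta+ta,t)\mid(\zeta,a)\in L,\ 1\le t\le2\}.$$
The following lemma combines a nested construction, related to the category argument in [9], with the projective correspondence between Nikodym and Besicovitch sets from [21].

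**Lemma 3.3.** *Let $0<s<\kappa_d$. If $L_i\subseteq[0,1]^n\times[-1,1]^n$ are compact and $|\pi L_i|\to1$, then $\mathcal H^s_\infty(N(L_i))$ does not tend to zero.*

*Proof.* Suppose that it does. Let $O\subseteq\mathbb R^{2n}$ be bounded and open with $|\pi O|>1/2$. Choose a compact $L\subseteq O$ with $|\pi L|>1/2$. Let $\zeta_l+\rho[0,1]^n$ be the finitely many grid cubes meeting $\pi L$. For each $l$, choose $a_l$ with $(\zeta,a_l)\in L$ for some $\zeta$ in the $l$th cube. For a small fixed $\rho$, the sets
$$L_i'=\bigcup_l\big((\zeta_l,a_l)+\rho L_i\big)$$
lie in $O$, and $|\pi L_i'|\ge|\pi L_i|\,|\pi L|>1/2$ for large $i$.

The set $N(L_i')$ is the union of the images of $N(L_i)$ under finitely many affine maps that do not depend on $i$. Its content therefore tends to zero. Given $\varepsilon>0$, a small open neighborhood $O'$ of a suitable $L_i'$ thus satisfies
$$\operatorname{cl}O'\subseteq O,\qquad|\pi O'|>1/2,\qquad\mathcal H^s_\infty(N(\operatorname{cl}O'))<\varepsilon.$$

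Iterate with $\varepsilon\to0$ and intersect the closures. We obtain a compact $L_\infty$ with $|\pi L_\infty|\ge1/2$ and $\dim N(L_\infty)\le s$. The map $(y,t)\mapsto(y/t,1/t)$ sends $N(L_\infty)$ to a set of the same dimension that contains a segment of direction $(\zeta,1)$ for each $\zeta\in\pi L_\infty$. This contradicts (F1). □

**Theorem 3.4.** *Let $\Sigma$ be a Lipschitz $d$-graph. For almost every $z\in\Sigma$, the cone $T=T_\Sigma(z)$ is a $d$-dimensional subspace and the following hold.*

*(i) If $\dim R_\Sigma(z)>d-2$, there is a unique homogeneous quadratic map $Q:T\to T^\perp$ such that*
$$T^{2(\flat)}_\Sigma(z,u)\subseteq Q(u)+T\subseteq T^2_\Sigma(z,u)\tag{3.5}$$
*for all unit vectors $u\in T$ outside a set of dimension at most $d-2$.*

*(ii) If $\dim R_\Sigma(z)>2(d-1)-\kappa_d$, then (3.5) holds for every $u\in T$.*

*Hence, by Theorem 2.3, (3.5) holds for every $u\in T$ as soon as $\dim R_\Sigma(z)>d-2$.*

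*Proof.* The statement is local and is preserved by linear changes of coordinates. Tangent sets are unchanged by taking closures. So we may assume that $\Sigma=\{(x,\varphi(x))\mid x\in A\}$ with $A$ closed.

Let $x\in\mathcal D$ be a density point of $A$, and let $z=(x,\varphi(x))$. Then $T$ consists of the vectors $u_e=(e,D\varphi(x)e)$, $e\in\mathbb R^d$. If $(w,w')\in T^{2(\flat)}_\Sigma(z,u_e)$, then
$$\operatorname{dist}(x+te+t^2w,A)=o(t^2),\qquad\varphi(x+te+t^2w)=\ell_x(x+te)+t^2w'+o(t^2).\tag{3.6}$$
For $e\in\mathbb S$, the Lipschitz property then gives $e\in G_M(x)$ for some $M$. Thus $\dim R_\Sigma(z)>d-2$ implies $x\in E^*$. By Lemma 3.1, it suffices to fix a compactly supported $C^2$ map $g$ and to consider almost every point of
$$E=\{f=0\},\qquad f=|\varphi-g|+\operatorname{dist}(\cdot,A).$$
The function $f$ is Lipschitz. At a density point $x\in\mathcal D$ of $E$ we have $D\varphi(x)=Dg(x)$, and (3.6) implies
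$$f(x+te)=O(t^2).\tag{3.7}$$

Call $e$ *exceptional* at $x$ if $\liminf_{t\to0^+}t^{-2}f(x+te+t^2w)>0$ for some $w$. Equivalently, there are $w\in\mathbb Q^d$ and a rational $c>0$ with
$$f(x+te+t^2w)\ge ct^2\quad\text{for }0\le t\le c.\tag{3.8}$$
Positive multiples of exceptional vectors are exceptional. At a density point of $E$, the zero vector is not exceptional.

Suppose that $e$ is not exceptional. For each $w$, we have $f(x+te+t^2w)=o(t^2)$ along some sequence $t\to0^+$. By Taylor's formula for $g$,
$$\big(w,\ Dg(x)w+\tfrac12\nabla^2g(x)(e,e)\big)\in T^2_\Sigma(z,u_e).$$
Evaluating (3.6) along the same sequence shows that $T^{2(\flat)}_\Sigma(z,u_e)$ has no other element with first component $w$. So (3.5) holds at $u_e$, where $Q(u_e)$ is the projection of $(0,\frac12\nabla^2g(x)(e,e))$ onto $T^\perp$. It remains to control the exceptional vectors.

(i) Suppose that the exceptional unit vectors have dimension greater than $d-2$ on a non-null subset of $E$. Then there are $w$, $c$ and a non-null $E'\subseteq E$ such that the compact sets $\Theta_x=\{e\in\mathbb S\mid(3.8)\text{ holds}\}$ have dimension greater than $d-2$ for $x\in E'$.

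Apply Lemma 3.2 to $E'$ with $s=d$ and $I=(1,1+\varepsilon)$. If $\varepsilon$ is small, the Lipschitz property gives $f(y+r^2w)\ge cr^2/2$ for $y\in\Gamma_r$ and all small $r$. So the sets
$$N_r=\{y\in\mathbb B\mid x_0+ry+r^2w\in E\}$$
satisfy $\mathcal H^d_\infty(N_r)\to0$ for almost every $x_0\in E'$. But $|N_r|\to|\mathbb B|$ at density points of $E$, a contradiction.

Two maps $Q$ as in (i) agree on a set of regular directions of dimension greater than $d-2$. The zero set of a nonzero quadratic form on the sphere has dimension at most $d-2$, so the two maps coincide.

(ii) Suppose that on a non-null subset of $E$ the hypothesis of (ii) holds and an exceptional vector exists. We use (3.7), a countable decomposition, and a permutation and reflection of coordinates. They give a non-null $E'\subseteq E$ and fixed $s<\kappa_d$, $M$, $w$, $c$ such that every $x\in E'$ has two properties:

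- the set $\Theta_x=\{e\in\mathbb S\mid f(x+te)\le Mt^2\text{ for }0\le t\le1/M\}$ has dimension greater than $2(d-1)-s$;
- (3.8) holds for some $e=(a,1)$ with $a\in[-1,1]^n$.

The points of $E$ with the second property form a closed set $E''\supseteq E'$. By Fubini's theorem, almost every point of $E''$ is a density point of its horizontal slice of $E''$. Choose such a point $x_0\in E'$ at which Lemma 3.2 holds for $E'$ and $I=(0,\varepsilon)$, where $M\varepsilon^2<c$.

Let $L_r$ be the compact set of $(\zeta,a)\in[0,1]^n\times[-1,1]^n$ for which (3.8) holds with $x=x_0+r(\zeta,0)$ and $e=(a,1)$. Then $|\pi L_r|\to1$. Let $N_r$ be the image of $N(L_r)$ under $(y,t)\mapsto(y,t)+rt^2w$. For small $r$, these maps are uniformly bi-Lipschitz on the slab $1\le t\le2$. By Lemma 3.3, $\mathcal H^s_\infty(N_r)$ does not tend to zero.

On the other hand, for small $r$ we have $f\ge cr^2$ on $x_0+rN_r$ by (3.8), while $f\le M\varepsilon^2r^2<cr^2$ on $\Gamma_r$. These sets are disjoint, which contradicts Lemma 3.2. □

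The following example shows that the second inclusion in (3.5) needs the strict inequality $\dim R_\Sigma(z)>d-2$.

**Example 3.5.** Let $U\subseteq\mathbb R$ be the union of the open intervals with centers $i2^{-j}$ and radii $2^{-3j/2}/20$, for $i\in\mathbb Z$ and $j\ge0$. Its complement has positive measure. Each interval of length $h\le1$ meets $U$ in measure $\gtrsim h^{3/2}$.

Let $\varphi(x)=\int_0^{x_1}\mathbf 1_U$ and $\Sigma=\operatorname{gr}\varphi$. If $x_1$ is a density point of $\mathbb R\setminus U$, then $D\varphi(x)=0$. The quantity $|\varphi(x+te+t^2w)-\varphi(x)|$ is $o(t^2)$ if $e_1=0$, and is $\gtrsim t^{3/2}$ otherwise. Thus, on a set of positive measure, $R_\Sigma(z)$ is a sphere of dimension $d-2$, and $T^2_\Sigma(z,u)=\emptyset$ for all other unit vectors $u$.

The next example shows that Theorem 3.4 is not explained by a hidden Taylor expansion.

**Example 3.6.** Let $\omega_i$ be independent uniform points of $[0,1]^d$. Put $r_i=\varepsilon i^{-2/d}$ with $\varepsilon$ small, and $\varphi(y)=\sup_i(r_i-|y-\omega_i|)_+$. Fix $x\in(0,1)^d$ and $e\in\mathbb S$. Since $\sum r_i^d$ is small, $\sum r_i^{d/2}=\infty$ and $\sum r_i^{d-1/2}<\infty$, the Borel–Cantelli lemmas give the following with probability at least $1/2$:

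- $|x-\omega_i|>r_i$ for all $i$;
- $|x-\omega_i|^2\le r_i$ for infinitely many $i$;
- for each $M$, only finitely many $\omega_i$ lie within $Mr_i$ of $x+[0,M\sqrt{r_i}]e$.

The first and third properties imply $\varphi(x+te+t^2w)=o(t^2)$ for every $w$. The second gives $\limsup_{y\to x}\varphi(y)/|y-x|^2\ge1$. By Fubini's theorem, some realization has a set of points of positive measure at which almost every direction is regular, although $\varphi$ has no second-order Taylor expansion.

## 4. Quadratic sensitivity of weak perturbation maps

Let $C\subseteq Y$ be a closed convex pointed cone with nonempty interior, and normalize $k_0\in\operatorname{int}C$ so that $k_0+\mathbb B\subseteq C$. For $A\subseteq Y$, put
$$\mathrm{WMin}_CA=\{y\in A\mid(A-y)\cap(-\operatorname{int}C)=\emptyset\}.$$
Let $F:X\to2^Y$ be *locally $C$-Lipschitz*: each point of $X$ has a neighborhood on which, for some $L$,
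$$F(x)\subseteq F(x')+C+L|x-x'|\mathbb B.$$
Put $W(x)=\mathrm{WMin}_CF(x)$ and $d=\dim X+\dim Y-1\ge2$.

**Lemma 4.1.** *The set $\operatorname{gr}W$ is a Lipschitz $d$-graph with vertical direction $(0,k_0)$.*

*Proof.* Let $x,x'$ lie in a neighborhood as above. Write $y\in W(x)$ and $y'\in W(x')$ as $y=\bar y+sk_0$ and $y'=\bar y'+s'k_0$, with $\bar y,\bar y'\perp k_0$. Choose $\tilde y\in F(x')$ with $y\in\tilde y+C+L|x-x'|\mathbb B$.

If $s'-s>|\bar y-\bar y'|+L|x-x'|$, then $y'-\tilde y\in\operatorname{int}C$, contradicting $y'\in W(x')$. By symmetry, $s$ is a Lipschitz function of $(x,\bar y)$. Such a function has a Lipschitz extension to the whole space. □

**Theorem 4.2.** *For $\mathcal H^d$-almost every $(x_0,y_0)\in\operatorname{gr}W$ with $\dim R_{\operatorname{gr}W}(x_0,y_0)>d-2$, there is a unique quadratic form $q$ on the hyperplane $\operatorname{gr}DW(x_0,y_0)$ such that (1.2) holds for all $(u_1,v_1)\in\operatorname{gr}DW(x_0,y_0)$ and all $u\in X$.*

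*Proof.* Apply Lemma 4.1 and the last sentence of Theorem 3.4. The vector $(0,k_0)$ is transversal to $T$, so $Q(u_1,v_1)+T=(0,q(u_1,v_1)k_0)+T$ for a unique quadratic form $q$. □

We now return to (1.1). Assume the weak domination property $F(x)\subseteq W(x)+\hat C$ for all $x$, where $\hat C\subseteq\operatorname{int}C\cup\{0\}$ is a closed convex cone. Omitting the arguments $(x_0,y_0,u_1,v_1)$, call $(u_1,v_1)\in\operatorname{gr}DW(x_0,y_0)$ *admissible* if the following hold.

(a) There are no $t_n\to0^+$, $s_n>0$, $u_n\to0$ and $v_n\to v\in-\hat C\setminus\{0\}$ with $y_0+t_nv_1+s_nv_n\in F(x_0+t_nu_1+s_nu_n)$.

(b) $D^2F=D^{2(\flat)}F$.

(c) Formula (1.1) holds for all $u$.

Conditions (a) and (b) are among the hypotheses of [2, Theorem 3.11], and (c) is its conclusion.

**Corollary 4.3.** *Consider the points of $\operatorname{gr}W$ at which the admissible unit directions with $\operatorname{gr}D^2W\ne\emptyset$ form a set of dimension greater than $d-2$. At almost every such point, one quadratic form $q$ satisfies*
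$$\mathrm{WMin}_C\,D^2F(x_0,y_0,u_1,v_1)(u)=DW(x_0,y_0)(u)+q(u_1,v_1)k_0$$
*for every admissible $(u_1,v_1)$ and every $u\in X$.*

*Proof.* By Theorem 4.2, it suffices to show that $D^2W=D^{2(\flat)}W$ in admissible directions. Let $v\in D^2W(u)$ and $t_n\to0^+$. By (b), there are $(u_n,v_n)\to(u,v)$ with $y_n:=y_0+t_nv_1+t_n^2v_n\in F(x_n)$, where $x_n=x_0+t_nu_1+t_n^2u_n$. Choose $c_n\in\hat C$ with $y_n-c_n\in W(x_n)$.

We argue as in [2, Proposition 3.2]. If $c_n/t_n^2$ is unbounded, a subsequence with $s_n=|c_n|$ contradicts (a). If it has a cluster point $c\ne0$, then $c\in\operatorname{int}C$ and $v-c\in D^2F(u)$, which contradicts (c). Hence $c_n/t_n^2\to0$, and $v\in D^{2(\flat)}W(u)$. □

**Remark 4.4.** Without Theorem 2.3, Theorem 4.2 and Corollary 4.3 hold with $2(d-1)-\kappa_d$ in place of $d-2$. They also hold with the threshold $d-2$ if a set of unit directions of dimension at most $d-2$ is excluded. Examples 3.5 and 3.6 apply here with $F=\varphi+\mathbb R_+$. The results give no information when $\mathcal H^d(\operatorname{gr}W)=0$.

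The next theorem is a reduction in the opposite direction, and its proof does not use Theorem 2.3. It shows that any proof of Theorem 4.2 also proves a form of the Kakeya conjecture.

**Theorem 4.5.** *Suppose that for every $d\ge2$ and every Lipschitz $f:\mathbb R^d\to\mathbb R$, with $F=f+\mathbb R_+$ and $C=\mathbb R_+$, the conclusion of Theorem 4.2 holds at almost every point where almost all tangent directions are regular. Then, for every $n$, every Besicovitch set in $\mathbb R^n$ has upper Minkowski dimension $n$.*

*Proof.* Suppose that some Besicovitch set has smaller upper Minkowski dimension. Cartesian powers of Besicovitch sets are Besicovitch sets. Taking a power and dilating, we obtain $n>12$, a compact $K\subseteq\mathbb R^n$ and a map $b:[0,1]^n\to K$ such that:

- $b(\zeta)+[0,1]\zeta\subseteq K$ for all $\zeta$;
- for $0<\delta\le1$, the set $K$ is covered by $\lesssim\delta^{12-n}$ balls of radius $\delta$.

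We construct a function whose second-order derivative is $0$ in almost every direction and $1$ in one direction, at each point of a set of positive measure.

*Step 1: a random direction field.* Choose $J$ with $\Lambda=(1+\frac1{2n})^J\ge2n+1$, and put $d=nJ+1$. Split the first $nJ$ coordinates into $J$ blocks of size $n$. Let $\pi_j$ be the projection to the block numbered $j$ modulo $J$. For a small $\delta_1\le1/2$, put
$$\delta_{j+1}=\delta_j^{1+1/(2n)},\quad\tau_j=\delta_j^2,\quad\rho_j=\delta_j^3,\quad\theta_j=\delta_j^{1/n},\quad p_j=\theta_j\tau_{j+1}=\delta_j^{2+2/n}.$$
The constants below do not depend on $j$ or $\delta_1$.

Let $\omega_{j,i}$, for $j\ge1$ and $0\le i\le1/\rho_j$, be independent and uniform in $[0,p_j)^n$. For $x\in[0,1]^d$, put $i_j(x)=\lfloor x_d/\rho_j\rfloor$, and define $\zeta\in[0,1)^n$ by
$$\pi_jx\in\omega_{j,i_j(x)}+p_j\mathbb Z^n+p_j\zeta.$$
Round $\zeta$ down to $\zeta^*\in\delta_j\mathbb Z^n$, and set $a_j(x)=\theta_jb(\zeta^*)$. Let $e(x)$ have last coordinate $1$ and blocks $\pi_je(x)=\sum_{l\equiv j\ (\mathrm{mod}\,J)}a_l(x)$. Then $|e(x)|\lesssim1$.

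In this sum, the terms with $l>j$ total $\lesssim\delta_j$, since $\theta_{j+kJ}=\delta_j^{\Lambda^k/n}\le\delta_j^k$. Each $a_l$ takes its values in a fixed set of at most $\delta_l^{-2n}$ points. Hence the sum of the terms with $l<j$ lies in a deterministic, uniformly bounded set $A_j$ with at most $\delta_j^{-2n/(\Lambda-1)}\le\delta_j^{-1}$ elements.

For $\tau_{j+1}\le t\le\tau_j$, we have
$$p_j\zeta^*+ta_j(x)=t\theta_j\big(b(\zeta^*)+(\tau_{j+1}/t)\zeta^*\big)\in[0,\tau_j]K.$$
Let $Z_j$ be the closed $M\rho_j$-neighborhood of $p_j\mathbb Z^n+[0,\tau_j]K+[0,\tau_j]A_j$. If the constant $M$ is large, then for all $x'\in[0,1]^d$ and $t'\in[\tau_{j+1},\tau_j]$,
$$|y-x'-t'e(x')|\le2t'^{3/2}\ \Longrightarrow\ \pi_jy\in\omega_{j,i_j(x')}+Z_j.\tag{4.1}$$

*Step 2: segments rarely meet these sets.* Say that a segment $\sigma$ *hits* $(j,i)$ if $\pi_j\sigma$ meets $\omega_{j,i}+Z_j$. For a fixed segment of bounded length, the set $\pi_j\sigma-Z_j$ is covered, modulo $p_j\mathbb Z^n$, by
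$$\lesssim\delta_j^{-3}\cdot\delta_j^{11-n}\cdot\delta_j^{-2}$$
balls of radius $\lesssim\rho_j$. Since $(\rho_j/p_j)^n=\delta_j^{n-2}$, the probability of hitting $(j,i)$ is $\lesssim\delta_j^4$. The sum of these probabilities over all $(j,i)$ is $\lesssim\sum_j\delta_j$.

Call $x$ *good* if $x+[0,1]e(x)$ hits no $(j,i)$ with $i\ne i_j(x)$. The vector $e(x)$ is independent of the corresponding variables $\omega_{j,i}$. So, for small $\delta_1$, each $x$ is good with probability at least $1/2$. By the Borel–Cantelli lemma and Fubini's theorem, we can fix a realization with two properties:

- the good points have positive measure;
- for almost every $(x,e)\in[0,1]^d\times\mathbb S$, the segment $x+[0,1]e$ hits only finitely many $(j,i)$.

Let $x$ be good, $0\le t\le1$ and $t'\in[\tau_{j+1},\tau_j]$. Then
$$|x+te(x)-x'-t'e(x')|\le2t'^{3/2}\ \Longrightarrow\ |t-t'|\le3\rho_j\le3\delta_j^{1-1/n}t'\le t'/2.\tag{4.2}$$
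Indeed, (4.1) forces $i_j(x')=i_j(x)$, and we compare last coordinates. The final inequality holds for small $\delta_1$.

*Step 3: the function.* Define the $1$-Lipschitz function
$$f(y)=\sup_{x'\in[0,1]^d,\ 0<t'\le\tau_1}\min\Big\{t'^2,\ \big(t'^{3/2}-|y-x'-t'e(x')|\big)_+\Big\}.$$
Let $x$ be good. The premise of (4.2) is impossible for $t=0$. So a term that is positive at $y$ has
$$t'^{3/2}<|y-x|.\tag{4.3}$$
Thus $0\le f(y)\le|y-x|^{4/3}$, which gives $f(x)=0$ and $Df(x)=0$.

Fix $w$, and let $y=x+te(x)+t^2w$ with $t$ small. The term indexed by $(x,t)$ equals $t^2$, and terms with $t'\le t$ are at most $t^2$. A positive term with $t'>t$ satisfies the premise of (4.2). By (4.3), its index $j$ tends to infinity as $t\to0$, so $t'/t\to1$ uniformly. Hence
$$f(x+te(x)+t^2w)=t^2+o(t^2).\tag{4.4}$$

Now let $x+[0,1]e$ hit only finitely many $(j,i)$, and fix $\varepsilon>0$. Suppose that a term with $t'\ge\varepsilon t$ is positive at $x+te+t^2w$, with $t$ small. Then $y=x+te$ satisfies the premise of (4.1), so the segment hits $(j,i_j(x'))$. By (4.3), this is impossible for sufficiently small $t$. Since $\varepsilon$ is arbitrary,
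$$f(x+te+t^2w)=o(t^2).\tag{4.5}$$

Here $W=f$. At almost every good point, (4.5) shows that almost every direction is regular, and it forces $q=0$ in (1.2). But (4.4) gives $D^{2(\flat)}W(x,0,e(x),0)(w)=\{1\}$, a contradiction. □

## 5. Application to parametric equilibrium problems

Let $\Phi:X\times X\times P\to2^Y$ and $K:P\to2^X$. As in [2], consider the solution map
$$S(p)=\{x\in K(p)\mid\Phi(x,y,p)\cap(-\operatorname{int}C)=\emptyset\ \text{ for all }y\in K(p)\}.$$

**Theorem 5.1.** *Let $d=\dim P\ge2$, and suppose that $S$ is single-valued and locally Lipschitz on its domain. For almost every $p_0\in\operatorname{dom}S$, with $x_0=S(p_0)$, the derivative $S'=DS(p_0,x_0)$ is a linear map and the following holds. If $\dim R_{\operatorname{gr}S}(p_0,x_0)>d-2$, there is a homogeneous quadratic map $Q:P\to X$ such that, for all $p_1,p\in P$,*
$$D^{2(\flat)}S(p_0,x_0,p_1,S'p_1)(p)\subseteq\{S'p+Q(p_1)\}\subseteq D^2S(p_0,x_0,p_1,S'p_1)(p).$$

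*Proof.* The set $\operatorname{gr}S$ is a Lipschitz $d$-graph, and $\{0\}\times X$ is complementary to its tangent space. Apply the last sentence of Theorem 3.4. □

**Remark 5.2.** The assumption on $S$ follows from the usual strong monotonicity argument, cf. [1]. Let $K$ be constant, and suppose that $\xi(x,y,p)=\inf\{s\mid\Phi(x,y,p)\cap(sk_0-C)\ne\emptyset\}$ is finite. Suppose also that, for some $\alpha,L>0$,
$$\xi(x,y,p)+\xi(y,x,p)\le-\alpha|x-y|^2,\qquad|\xi(x,y,p)-\xi(x,y,p')|\le L|p-p'|\,|x-y|.$$
For $x\in S(p)$ and $x'\in S(p')$,
$$0\le\xi(x,x',p)+\xi(x',x,p')\le-\alpha|x-x'|^2+L|p-p'|\,|x-x'|.$$
Hence $|x-x'|\le(L/\alpha)|p-p'|$. No differentiability of $\Phi$ is needed.

## 6. Conclusions

At almost every point of a Lipschitz $d$-graph, a set of regular directions of dimension greater than $d-2$ determines one quadratic map. By the solution of the Kakeya conjecture, this map satisfies (3.5) in every tangent direction. At such points of a weak efficient frontier, the directional formulas of [2] are therefore restrictions of a single quadratic formula.

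Two questions remain open. Example 3.5 shows sharpness only for the second inclusion in (3.5), and we do not know whether the first inclusion holds almost everywhere with no assumption on the regular directions. It would also be useful to have an analogue for tangent sets of order three and higher.
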